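\documentclass[10pt]{article}
\usepackage{geometry,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Partially Inexact Alternating Direction Method of Multipliers with Logarithmically Many Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many oracle calls an inexact alternating direction method of multipliers (ADMM) must spend on its first subproblems. The first objective is any closed convex function on $\R^n$ that is bounded on its bounded, full-dimensional domain. It is accessed through a subgradient and separation oracle. We propose a method with a cumulative error criterion that keeps the $\OO(1/k)$ ergodic bounds of the exact ADMM for every stepsize below the golden ratio. Its first $k$ iterations make only $\OO(n^2\log k)$ oracle calls in total, with the problem data entering through the logarithm. For large $n$ and $n^4\le k\le 2^n$, we show that this count is optimal up to a factor $\OO(\log^3 n)$ among deterministic inner solvers that meet the criterion and see the subproblems one at a time. In contrast, deterministic implementations of the relative error method of Adona, Gon\c calves and Melo can require on the order of $n/\sqrt\rho$ calls to reach accuracy $\rho$.
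\\[2mm]
Mathematics Subject Classification: 90C25, 90C60, 49M27, 68Q25.
\\[2mm]
Key words: alternating direction method of multipliers, cumulative error criterion, oracle complexity, cutting planes, lower bounds.
\end{abstract}

\section{Introduction}
This paper concerns the total inner cost of an inexact alternating direction method of multipliers (ADMM). The purpose of inexactness is to save work on the subproblems, and an outer iteration bound does not measure that work. We ask how many evaluations of the first objective are needed to carry out $k$ iterations without losing the convergence rate.

Inexact ADMMs have been based on summable errors \cite{EB} and on relative errors \cite{EY}, the latter following \cite{ES}. Adona, Gon\c calves and Melo \cite{AGM} combined a relative criterion for the first subproblem with a multiplier stepsize and proved pointwise and ergodic bounds; see \cite{AG,AEGM} for later variants. These criteria are tested at every iteration, and in the experiments of \cite{AGM} the inner iterations always outnumber the outer ones. However, the errors enter the analysis of \cite{AGM} through an auxiliary sequence that adds them up. This suggests constraining only a signed sum of errors, so that a surplus from one subproblem can pay for later ones.

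The paper makes three contributions.
\begin{enumerate}
\item[(1)] We give an ADMM with such a cumulative criterion. It has $\OO(1/k)$ ergodic bounds for every stepsize below the golden ratio and makes $\OO(n^2\log k)$ oracle calls in $k$ iterations. Thus almost all of its subproblems are answered without evaluating the objective. This objective must be closed, convex and bounded on its bounded, full-dimensional domain in $\R^n$. It need not be smooth or Lipschitz.
\item[(2)] For large $n$ and $n^4\le k\le2^n$, we prove a lower bound of order $n^2\log k/\log^3n$. It applies to deterministic inner solvers that return a point of the domain before seeing the next subproblem. It persists if the cumulative error at iteration $i$ is allowed to grow like $i/n$.
\item[(3)] We show that deterministic implementations of the method of \cite{AGM} can require on the order of $n/\sqrt\rho$ calls for accuracy $\rho$, even if $\varepsilon$-subgradients are allowed. Our method makes $\OO(n^2\log(1/\rho))$ calls on the same problems.
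\end{enumerate}

Oracle calls have been counted separately from outer iterations in other settings. Gradient sliding \cite{Lan} gives dimension-free counts that are polynomial in $1/\rho$. Nesting a cutting-plane method with a first-order method multiplies their costs, as in \cite{Gladin}. Cutting-plane methods solve one convex program with $\OO(n\log(1/\rho))$ calls \cite{NY}. Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} obtained a nearly linear count for one decomposable program by keeping both inner and outer approximations of each block. Their work is the closest to ours in technique, and we use that idea. Our subproblems, however, form an unending sequence in which each depends on the previous answers, and (2) shows that this changes the dependence on $n$ from linear to quadratic. In online learning, separation-based methods such as \cite{Mh} call the oracle in every round. We know of no earlier bound of the type (1) or (2).

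Section~\ref{sec:pre} fixes notation and analyzes a framework for sequences of quadratic subproblems. Section~\ref{sec:admm} states the ADMM and proves its complexity bounds. Section~\ref{sec:low} contains the lower bounds.

\section{Preliminary Results}\label{sec:pre}
The first subsection collects notation and two facts on log-concave measures. The second presents the inner solver.

\subsection{Notation and Basic Definitions}
All spaces are finite-dimensional and Euclidean, and $\BB$ is the closed unit ball. For a self-adjoint positive semidefinite $H$, let $\|y\|_H^2=\ip{Hy}{y}$. The $\varepsilon$-subdifferential of $f$ is denoted by $\partial_\varepsilon f$. A convex body is a compact convex set with nonempty interior. We write $\osc_Qq=\max_Qq-\min_Qq$.

A \emph{separation oracle} for a convex body $Q$, called at $w$, either confirms that $w\in Q$ or returns $a\ne0$ with $\ip{a}{w'-w}\le0$ for all $w'\in Q$. A \emph{first-order oracle} for a convex function $f$, called at $x$, returns either $f(x)$ and an element of $\partial f(x)$, or $a\neq0$ with $\ip{a}{x'-x}\le0$ for all $x'\in\dom f$.

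\begin{lemma}\label{lem:lc}
Let $\mu$ be a probability measure on $\R^d$ with a log-concave density, mean $\bar v$ and covariance $\Sigma$.
\begin{itemize}
\item[(a)] If $\|\Sigma^{-1/2}(u-\bar v)\|\le1/5$, then every halfspace with $u$ on its boundary has measure at most $5/6$.
\item[(b)] If $\|\Sigma^{1/2}\xi\|\le1/8$, then $\ln\int e^{-\ip{\xi}{u-\bar v}}d\mu(u)\le\|\Sigma^{1/2}\xi\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Marginals of $\mu$ are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|>t)\le e^{1-t}$; see \cite[Section~5]{LV}. The first two facts give (a), since $1/e-1/5>1/6$. The third gives $\mathbb E|Z|^j\le e\,j!$. Hence, for $|\lambda|\le1/8$,
\[
\mathbb Ee^{\lambda Z}\le1+\lambda^2/2+e\sum_{j\ge3}|\lambda|^j\le1+\lambda^2,
\]
which proves (b).
\end{proof}

\subsection{A Cumulative Error Framework}
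Let $Q\subset\R^m$ be a convex body given by a separation oracle and contained in a known convex body $P_0$. Convex quadratic functions $q_1,q_2,\dots$ are revealed one at a time, and $q_k$ may depend on all earlier answers. Given $\eta>0$, we must answer $q_k$ with a point $w_k\in Q$ such that
\begin{equation}\label{eq:cum}
\sum_{i=1}^k\ip{\nabla q_i(w_i)}{w_i-w}\le\eta\qquad\forall\,w\in Q.
\end{equation}
Exact minimizers would make each term nonpositive.

Put $d=m+1$ and $\varsigma=1/(64\sqrt d)$. We identify $W\in\R^d$ with the affine function $W(w)=\ip{W}{(1,w)}$. For a convex body $P$, define
\[
K(P)=\{t(1,w):t\ge0,\ w\in P\},\qquad \Phi(P,W)=\ln\int_{K(P)}e^{-\ip Wu}\,du .
\]
The framework maintains an outer body $P\supset Q$, a finite set $\V\subset Q$, and an affine lower bound $W$ on the slack in \eqref{eq:cum}. It also keeps a vector $v$ and a matrix $R$. To \emph{probe} $p\in\R^d$ means to write $v+Rp=t(1,w)$ and call the oracle at $w$. If $w\in Q$ is confirmed, then $w$ is added to $\V$. Otherwise, $P$ is replaced by $\{w'\in P:\ip a{w'-w}\le0\}$ and the framework jumps to Step~1.

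\medskip\noindent{\bf Cumulative error framework}\\
Step 0. Set $P=P_0$, $W=(\eta,0,\dots,0)$, $k=1$, $\omega=1$ and $w_1=0$.\\[1mm]
Step 1 (new epoch). Set $W^\circ=W$, $\V=\emptyset$ and $j=0$. Let $\mu$ be the probability measure on $K(P)$ with density proportional to $e^{-\ip{W^\circ}u}$, and let $\bar v$ and $\Sigma$ be its mean and covariance. Choose $v$ and a symmetric $R\succ0$ with
\begin{equation}\label{eq:mom}
\|\Sigma^{-1/2}(v-\bar v)\|\le2^{-7},\qquad \Sigma\preceq R^2\preceq2\Sigma .
\end{equation}
Probe $\pm{\bf e}_1/8,\dots,\pm{\bf e}_d/8$, where the ${\bf e}_l$ are the coordinate vectors.\\[1mm]
Step 2 (new period). Set $W'=W$ and probe $-8R(W-W^\circ)$.\\[1mm]
Step 3. Let $\hat w$ minimize $q_k$ over $\conv\V$, and let $\xi\in\R^d$ represent $w\mapsto\ip{\nabla q_k(\hat w)}{w-\hat w}$. Take the largest $\lambda\in[0,\omega]$ with $\|R(W+\lambda\xi-W')\|\le\varsigma$, and set
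\[
W\leftarrow W+\lambda\xi,\qquad w_k\leftarrow w_k+\lambda\hat w,\qquad\omega\leftarrow\omega-\lambda .
\]
If $\omega=0$, return $w_k$, and then set $k\leftarrow k+1$, $\omega=1$ and $w_k=0$. If $\|R(W-W')\|<\varsigma$, repeat Step~3.\\[1mm]
Step 4. Set $j\leftarrow j+1$. If $j=d$ or $\|R(W-W^\circ)\|>1/64$, go to Step~1. Otherwise, go to Step~2.

\begin{remark}
(i) Step~3 makes no oracle call. It is a quadratic program over at most $3d$ stored points, as in simplicial decomposition \cite{vH}.
(ii) The potential $\Phi$ is the logarithm of the characteristic function of a cone, which underlies the universal and entropic barriers \cite{Guler,BE}. Cuts near a centroid are analyzed as in \cite{BV}.
(iii) Condition \eqref{eq:mom} concerns an explicitly known measure and asks only for constant accuracy. Estimates of this kind can be obtained by random walks \cite{BV,LV}. We count oracle calls, not arithmetic operations.
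\end{remark}

The next result shows that every epoch makes progress, whether or not the oracle returns a cut.

\begin{lemma}\label{lem:epoch}
The framework is well defined, and $\Phi(P,W)$ is always finite. An epoch makes at most $3d$ oracle calls, and every completed epoch decreases $\Phi(P,W)$ by at least $2^{-14}$.
\end{lemma}
\begin{proof}
The potential is finite initially. Consider an epoch that starts with a finite value $\Phi^\circ$. It makes at most $2d$ calls in Step~1 and at most $d$ in Step~2. Write $D=R(W-W^\circ)$. Then $\|D\|\le1/64$ at the start of each period, and $\|D\|\le1/32$ throughout the epoch.

Every probed vector has $\|p\|\le1/8$, so \eqref{eq:mom} gives
\[
\|\Sigma^{-1/2}(v+Rp-\bar v)\|\le2^{-7}+\sqrt2/8<1/5 .
\]
By Lemma~\ref{lem:lc}(a), $v+Rp$ lies in the interior of $K(P)$. Hence the probe is well defined, with $t>0$. Condition \eqref{eq:mom} also gives $\|\Sigma^{1/2}(W-W^\circ)\|\le\|D\|$ and $|\ip{W-W^\circ}{v-\bar v}|\le2^{-7}\|D\|$. Therefore, until a cut occurs, Lemma~\ref{lem:lc}(b) yields
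\begin{equation}\label{eq:phi}
\Phi(P,W)-\Phi^\circ=\ln\int e^{-\ip{W-W^\circ}u}d\mu(u)\le-\ip{W-W^\circ}v+2^{-7}\|D\|+\|D\|^2 .
\end{equation}
In particular, the potential stays finite.

Consider a period, and let $D'=R(W'-W^\circ)$. The convex hull of the vectors $\pm{\bf e}_l/8$ contains $8\varsigma\BB$. Averaging with $-8D'$, we see that the hull of the probed vectors contains $-4D'+4\varsigma\BB$. Optimality of $\hat w$ gives $\ip\xi{v+Rp}\ge0$ for every probed $p$, and hence for every $p$ in this ball. Thus
\[
\ip\xi v\ge4\ip{R\xi}{D'}+4\varsigma\|R\xi\| .
\]
Multiply by $\lambda$ and sum over a completed period, at whose end $\|D-D'\|=\varsigma$. By the triangle inequality,
\[
\ip{W-W'}v\ge4\ip{D-D'}{D'}+4\varsigma^2=2\|D\|^2-2\|D'\|^2+2\varsigma^2 .
\]
Consequently, after $j\ge0$ completed periods,
\begin{equation}\label{eq:gain}
\ip{W-W^\circ}v\ge2\|D\|^2+2j\varsigma^2 .
\end{equation}

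Suppose the epoch ends in Step~4. By \eqref{eq:phi}, \eqref{eq:gain} and $2^{-7}\|D\|\le\|D\|^2/2+2^{-15}$,
\[
\Phi(P,W)-\Phi^\circ\le-\|D\|^2/2-2j\varsigma^2+2^{-15}.
\]
This is at most $-2^{-14}$, because either $\|D\|>2^{-6}$ or $2j\varsigma^2=2^{-11}$.

Otherwise, the epoch ends with a cut, which produces a body $P^+$. Cuts occur only between periods, so \eqref{eq:gain} holds. The cone $K(P^+)$ lies in a halfspace with $v+Rp$ on its boundary, so $\mu(K(P^+))\le5/6$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lc}(b), applied to $2(W-W^\circ)$, give
\[
\Phi(P^+,W)-\Phi^\circ\le-\ip{W-W^\circ}v+2^{-7}\|D\|+2\|D\|^2+\tfrac12\ln\tfrac56\le2^{-13}+\tfrac12\ln\tfrac56<-2^{-14}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:frame}
For every $k\ge1$, the framework returns a point $w_k\in Q$ satisfying \eqref{eq:cum}. Up to that moment it has made at most $3d(1+2^{14}\Lambda_k)$ oracle calls, where
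\[
\Lambda_k=\ln\frac{\vol P_0}{\vol Q}+d\,\ln\Big(1+\frac1\eta\sum_{i=1}^k\osc_Qq_i\Big).
\]
\end{theorem}
\begin{proof}
By convexity, each vector $\xi$ produced for $q_i$ satisfies $\xi(w)\le q_i(w)-q_i(\hat w)\le\osc_Qq_i$ on $Q$. The weights $\lambda$ used for $q_i$ sum to at most one. Hence, until $w_k$ is returned, $W\le\bar W:=\eta+\sum_{i\le k}\osc_Qq_i$ on $Q$. Since $P\supset Q$,
\[
e^{\Phi(P,W)}\ge\int_Q\int_0^\infty t^me^{-t\bar W}dt\,dw=\frac{m!\,\vol Q}{\bar W^d}.
\]
The initial value of $e^\Phi$ is $m!\,\eta^{-d}\vol P_0$. By Lemma~\ref{lem:epoch}, at most $2^{14}\Lambda_k$ epochs are completed, which gives the count. Each execution of Step~3 either returns an answer or ends a period, so $w_k$ is eventually returned.

Each $w_i$ is a convex combination $\sum\lambda\hat w$ of points of $Q$. Since $q_i$ is convex and quadratic, $\hat w\mapsto\ip{\nabla q_i(\hat w)}{w-\hat w}$ is concave. Thus, when $w_k$ is returned,
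\[
W(w)\le\eta+\sum_{i=1}^k\ip{\nabla q_i(w_i)}{w-w_i}\qquad\forall\,w .
\]
Finally, $W\ge0$ on $P$. Otherwise $\ip Wu$ would be negative on an open subcone of $K(P)$, and $\Phi(P,W)$ would be infinite. This proves \eqref{eq:cum}.
\end{proof}

\section{A Partially Inexact ADMM and its Complexity Analysis}\label{sec:admm}
We now turn to the problem
\begin{equation}\label{eq:prob}
F^*=\min\{f(x)+g(y):Ax+By=b\},
\end{equation}
where $f$ and $g$ are proper closed convex functions on $\R^n$ and $\mathcal Y$, and $A$ and $B$ are linear maps into $\Gamma$. Its Lagrangian is $L(x,y,\gamma)=f(x)+g(y)-\ip\gamma{Ax+By-b}$. We assume the following.
\begin{itemize}
\item[(A1)] $L$ has a saddle point $(x^*,y^*,\gamma^*)$, and the subproblems \eqref{eq:ystep} below have solutions.
\item[(A2)] $f$ is given by a first-order oracle, and $\dom f$ has nonempty interior. A convex body $X\supset\dom f$ and a number $V>0$ with $|f|\le V$ on $\dom f$ are known.
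\end{itemize}

\noindent{\bf Partially inexact ADMM with cumulative errors}\\
Step 0. Choose $(y_0,\gamma_0)$, $\beta>0$, $\eta>0$, $\theta\in\,]0,(1+\sqrt5)/2[$ and a self-adjoint $H\succeq0$. Set $k=1$. Start the framework with $m=n+1$ and
\[
Q=\{(x,s):f(x)\le s\le2V\},\qquad P_0=X\times[-V,2V].
\]
Step 1. Give the framework the function
\begin{equation}\label{eq:q}
q_k(x,s)=s+\frac1{2\beta}\|\gamma_{k-1}-\beta(Ax+By_{k-1}-b)\|^2 ,
\end{equation}
and let $(x_k,s_k)$ be its answer. Set $\tilde\gamma_k=\gamma_{k-1}-\beta(Ax_k+By_{k-1}-b)$.\\[1mm]
Step 2. Let $y_k$ solve
\begin{equation}\label{eq:ystep}
\min_y\Big\{g(y)-\ip{\gamma_{k-1}}{By}+\frac\beta2\|Ax_k+By-b\|^2+\frac12\|y-y_{k-1}\|_H^2\Big\}.
\end{equation}
Set $r_k=Ax_k+By_k-b$, $\gamma_k=\gamma_{k-1}-\theta\beta r_k$ and $k\leftarrow k+1$, and go to Step~1.

\medskip
One call to the oracle of $f$ answers a separation query at $(x,s)\in P_0$. If it returns $f(x)$ and $f'\in\partial f(x)$, we confirm the point when $f(x)\le s$ and return $(f',-1)$ otherwise. If it returns $a$, we return $(a,0)$. Since $\nabla q_i(x_i,s_i)=(-A^*\tilde\gamma_i,1)$ and $f(x_i)\le s_i$, Theorem~\ref{th:frame} yields the \emph{cumulative error criterion}
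\begin{equation}\label{eq:test}
E_k:=\sup_{x\in\dom f}\ \sum_{i=1}^k\big[f(x_i)-f(x)-\ip{\tilde\gamma_i}{A(x_i-x)}\big]\le\eta\qquad\forall\,k\ge1 .
\end{equation}

\begin{remark}
(i) A finite convex $f$ satisfies (A2) after restriction to a box containing $x^*$ on which a bound for $|f|$ is known.
(ii) In \cite{AGM}, the admissible interval for $\theta$ shrinks as the tolerance $\tau_1$ grows. Here it does not depend on $\eta$.
\end{remark}

Let $z_k=(y_k,\gamma_k)$ and $z^*=(y^*,\gamma^*)$, and define
\[
\|(y,\gamma)\|_M^2=\|y\|^2_{H+\beta B^*B}+\frac{\|\gamma\|^2}{\theta\beta},\qquad d_0=\|z_0-z^*\|_M^2,\qquad\delta_0=d_0+\eta,\qquad\kappa=1+\theta-\theta^2>0 .
\]
The next proposition adapts the classical golden-ratio estimate \cite{FG}, in the form used in \cite{AGM}. It uses nothing about $x_k$ except \eqref{eq:test}.

\begin{proposition}\label{pr:key}
For all $k\ge1$, $x\in\dom f$ and $z=(y,\gamma)\in\dom g\times\Gamma$,
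\begin{equation}\label{eq:key}
\sum_{i=1}^k\Big[L(x_i,y_i,\gamma)-L(x,y,\tilde\gamma_i)+\frac{\kappa\beta}2\|r_i\|^2\Big]\le\frac12\|z_0-z\|_M^2-\frac12\|z_k-z\|_M^2+\frac{13}2\delta_0 .
\end{equation}
In particular, $\|z_k-z^*\|_M^2\le14\delta_0$ and $\|z_k-z_0\|_M\le5\sqrt{\delta_0}$.
\end{proposition}
\begin{proof}
Let $p_i=B(y_i-y_{i-1})$, $a_i=\|y_i-y_{i-1}\|_H^2$ and $\tilde z_i=(y_i,\tilde\gamma_i)$. The updates give
\begin{equation}\label{eq:gam}
\tilde\gamma_i-\gamma_{i-1}=\beta(p_i-r_i),\qquad\tilde\gamma_i-\gamma_i=\beta(p_i+(\theta-1)r_i),
\end{equation}
and the optimality condition of \eqref{eq:ystep} reads
\begin{equation}\label{eq:opt}
\partial g(y_i)\ni B^*(\gamma_{i-1}-\beta r_i)-H(y_i-y_{i-1})=B^*\tilde\gamma_i+(H+\beta B^*B)(y_{i-1}-y_i).
\end{equation}
We have the identity
\begin{align}
L(x_i,y_i,\gamma)-L(x,y,\tilde\gamma_i)={}&\big[f(x_i)-f(x)-\ip{\tilde\gamma_i}{A(x_i-x)}\big]\nonumber\\
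&+\big[g(y_i)-g(y)-\ip{\tilde\gamma_i}{B(y_i-y)}\big]+\ip{\tilde\gamma_i-\gamma}{r_i}.\label{eq:id}
\end{align}
By \eqref{eq:opt}, its second line is at most
\[
\ip{M(z_{i-1}-z_i)}{\tilde z_i-z}=\tfrac12\big(\|z_{i-1}-z\|_M^2-\|z_i-z\|_M^2-\Delta_i\big),
\]
where, by \eqref{eq:gam},
\begin{equation}\label{eq:Delta}
\Delta_i:=\|\tilde z_i-z_{i-1}\|_M^2-\|\tilde z_i-z_i\|_M^2=a_i+\beta\|p_i-r_i\|^2+(1-\theta)\beta\|r_i\|^2 .
\end{equation}
Summing and using \eqref{eq:test}, we obtain
\begin{equation}\label{eq:key0}
\sum_{i=1}^k\Big[L(x_i,y_i,\gamma)-L(x,y,\tilde\gamma_i)+\frac{\Delta_i}2\Big]\le\frac12\|z_0-z\|_M^2-\frac12\|z_k-z\|_M^2+\eta .
\end{equation}

For $i\ge2$, monotonicity of $\partial g$ and \eqref{eq:opt} give
\[
-2\beta\ip{r_i}{p_i}\ge-2(1-\theta)\beta\ip{r_{i-1}}{p_i}+a_i-a_{i-1}\ge-\beta\|p_i\|^2-(1-\theta)^2\beta\|r_{i-1}\|^2+a_i-a_{i-1}.
\]
Hence $\Delta_i\ge(2-\theta)\beta\|r_i\|^2-(1-\theta)^2\beta\|r_{i-1}\|^2+a_i-a_{i-1}$. Also $\Delta_1\ge a_1+(1-\theta)\beta\|r_1\|^2$ and $\kappa=2-\theta-(1-\theta)^2$. Therefore
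\begin{equation}\label{eq:sumD}
\sum_{i=1}^k\Delta_i\ge\kappa\beta\sum_{i=1}^k\|r_i\|^2-\beta\|r_1\|^2 .
\end{equation}
At the saddle point, the Lagrangian differences in \eqref{eq:key0} are nonnegative. Taking $k=1$ there gives $\|z_1-z^*\|_M^2\le d_0+2\eta+(\theta-1)\beta\|r_1\|^2$, so
\[
\theta\beta\|r_1\|^2\le\|z_1-z_0\|_M^2\le2\|z_1-z^*\|_M^2+2d_0\le4\delta_0+2(\theta-1)\beta\|r_1\|^2 .
\]
Thus $\beta\|r_1\|^2\le4\delta_0/(2-\theta)\le11\delta_0$. Together with \eqref{eq:key0} and \eqref{eq:sumD}, this proves \eqref{eq:key}. The last statement follows from \eqref{eq:key} at the saddle point and $1+\sqrt{14}<5$.
\end{proof}

We can now state the main results of this section, beginning with the outer bounds.

\begin{theorem}\label{th:outer}
Assume (A1) and (A2), and let $k\ge1$.
\begin{itemize}
\item[(a)] There is $i\le k$ such that
\[
\|r_i\|\le\sqrt{\frac{14\delta_0}{\kappa\beta k}},\qquad|f(x_i)+g(y_i)-F^*|\le\frac{7\delta_0}k+\|\gamma^*\|\|r_i\| .
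\]
\item[(b)] Let a superscript $a$ denote the average over $i=1,\dots,k$. Then $r^a=Ax^a+By^a-b$ satisfies
\[
\|r^a\|\le\frac5k\sqrt{\frac{\delta_0}{\theta\beta}},\qquad|f(x^a)+g(y^a)-F^*|\le\frac{7\delta_0}k+\|\gamma^*\|\|r^a\| .
\]
Moreover, with $u=(y_0-y_k)/k$, there are $\varepsilon_x,\varepsilon_y\ge0$ such that
\begin{gather*}
A^*\tilde\gamma^a\in\partial_{\varepsilon_x}f(x^a),\qquad B^*\tilde\gamma^a+(H+\beta B^*B)u\in\partial_{\varepsilon_y}g(y^a),\\
\|u\|_{H+\beta B^*B}\le\frac{5\sqrt{\delta_0}}k,\qquad\varepsilon_x+\varepsilon_y\le\frac{90\,\delta_0}{\theta k}.
\end{gather*}
\end{itemize}
\end{theorem}
\begin{proof}
At the saddle point, \eqref{eq:key} gives
\[
\sum_{i=1}^k\big[L(x_i,y_i,\gamma^*)-F^*+\kappa\beta\|r_i\|^2/2\big]\le7\delta_0 .
\]
Since $L(\cdot,\cdot,\gamma^*)\ge F^*$, this proves (a) and, by convexity, the objective bound in (b). The bounds on $u$ and on $r^a=(\gamma_0-\gamma_k)/(\theta\beta k)$ follow from $\|z_k-z_0\|_M\le5\sqrt{\delta_0}$.

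Let $\varepsilon_x,\varepsilon_y\in[0,\infty]$ be the least values for which the two inclusions hold. For $z=(y,\gamma^a)$, the right side of \eqref{eq:key} equals
\[
\tfrac12\|z_0-z^a\|_M^2-\tfrac12\|z_k-z^a\|_M^2+\tfrac{13}2\delta_0+k\ip{(H+\beta B^*B)u}{y^a-y}.
\]
Its first three terms sum to at most $19\delta_0$. The left side of \eqref{eq:key} is at least $k[L(x^a,y^a,\gamma^a)-L(x,y,\tilde\gamma^a)]$. Expanding this as in \eqref{eq:id} and taking suprema over $x$ and $y$, we get
\[
\varepsilon_x+\varepsilon_y\le19\delta_0/k+|\ip{\tilde\gamma^a-\gamma^a}{r^a}| .
\]
By \eqref{eq:gam}, $\tilde\gamma^a-\gamma^a=\beta(\theta-1)r^a-\beta Bu$. The last term is therefore at most $25\delta_0(\theta^{-1}+\theta^{-1/2})/k^2$. It remains to note that $19\theta+25+25\sqrt\theta<90$.
\end{proof}

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and define
\[
\nu=\Big(\frac{\vol X}{\vol\dom f}\Big)^{1/n},\qquad G=3V+42\delta_0+\frac1\beta\max_{x\in\dom f}\|\gamma^*-\beta A(x-x^*)\|^2 .
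\]
There is an absolute constant $C$ such that, for every $k\ge1$, the first $k$ iterations call the oracle of $f$ at most
\[
C\,n^2\ln(\nu Gk/\eta)
\]
times in total. The method does not need to know $k$, $\nu$ or $G$.
\end{theorem}
\begin{proof}
The vector inside the norm defining $q_i$ is the sum of $\gamma^*-\beta A(x-x^*)$ and $\gamma_{i-1}-\gamma^*-\beta B(y_{i-1}-y^*)$. By the Cauchy--Schwarz inequality and Proposition~\ref{pr:key}, the squared norm of the latter is at most $(1+\theta)\beta\|z_{i-1}-z^*\|_M^2\le42\beta\delta_0$. Hence $\osc_Qq_i\le G$. Since $Q\supset\dom f\times[V,2V]$, we also have $\vol P_0/\vol Q\le3\nu^n$. Apply Theorem~\ref{th:frame} with $d=n+2$, noting that $G/\eta\ge42$.
\end{proof}

\begin{remark}
(i) For fixed data, an ergodic $\rho$-solution costs $\OO(1/\rho)$ solutions of \eqref{eq:ystep} and $\OO(n^2\log(1/\rho))$ oracle calls.
(ii) If $\theta\le1$ and $g$ also satisfies (A2), a second copy of the framework can handle \eqref{eq:ystep}. Then \eqref{eq:key0} holds with $2\eta$, and $\Delta_i\ge0$ by \eqref{eq:Delta}. So \eqref{eq:key} holds without the terms $\|r_i\|^2$, and Theorems~\ref{th:outer}(b) and \ref{th:main} remain valid. As the iterates are bounded, the oracle of $g$ is called $\OO((\dim\mathcal Y)^2\log k)$ times.
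\end{remark}

\section{Lower Bounds}\label{sec:low}
We first show that Theorem~\ref{th:main} is nearly optimal. We then show that no logarithmic bound is possible for the method of \cite{AGM}. Both proofs use resisting oracles in the sense of \cite{NY}.

\subsection{Cumulative Error Criteria}
Let $\mathcal Q_n$ be the class of convex bodies with $0.9\,\BB\subset Q\subset\BB\subset\R^n$. A \emph{player} is a deterministic procedure with access to a separation oracle for an unknown $Q\in\mathcal Q_n$. At step $i$ it sees $h_i\in\BB$, may call the oracle, and must return $x_i\in Q$. Its regret is
\[
\mathcal R_i=\max_{x\in Q}\sum_{l=1}^i\ip{h_l}{x-x_l}.
\]

\begin{lemma}\label{lem:low}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $k\ge n^4$. Suppose a player guarantees $\mathcal R_i\le2i/n$ whenever $n^3\le i\le k$. Then, on some instance, its first $k$ steps make at least
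\begin{equation}\label{eq:low}
\min\big\{c\,n^2\ln k/\ln^3n,\ e^{n/8}\big\}
\end{equation}
oracle calls.
\end{lemma}
\begin{proof}
Put $\epsilon=5\sqrt{\ln n/n}$, $N=\lfloor(4\epsilon)^{-4}\rfloor$ and $s=\lceil4N/n\rceil$. For large $n$ we have $1/n\le\epsilon\le1$, $n\le N\le n^2$ and $s\le5N/n$. Since $N$ has order $n^2/\ln^2n$, it suffices to derive a contradiction from the assumption that the player always makes fewer than $\min\{N\ln k/(5\ln n),e^{n/8}\}$ calls.

We use the standard bound
\begin{equation}\label{eq:subg}
\mathbb Ee^{\ip au}\le e^{\|a\|^2/(2n')}
\end{equation}
for $u$ uniform on the unit sphere of an $n'$-dimensional subspace.

\smallskip\noindent\emph{Caps.} Let $\Pi$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The sets $\{u:\ip pu>1/2\}$, $p\in\Pi$, cover the sphere. By \eqref{eq:subg}, each has measure at most $e^{-n/8}$, so $|\Pi|\ge e^{n/8}$. The caps $C_p=\{x\in\BB:\ip px>0.9\}$ are disjoint, because $\|p+p'\|\le\sqrt3<1.8$ for $p\neq p'$.

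The adversary maintains a closed convex set $O$, initially
\[
O=\{x\in\BB:\ip px\le0.96\ \ \forall p\in\Pi\},
\]
and the convex hull $I$ of $0.9\,\BB$ and all confirmed points. It will keep $I\subset O$, and each separating vector it returns will be valid for $O$. A repeated query receives its earlier answer. Thus every convex body between $I$ and $O$ is consistent with the answers. As $Q=I$ is possible, the player must always return a point of the current $I$.

\smallskip\noindent\emph{Stages.} Stage $\ell=1,2,\dots$ lasts $T=n^{\ell+2}$ steps, unless it is stopped earlier, at the end of the step containing its $N$th call. At its start, choose $p\in\Pi$ whose cap contains no earlier query. This is possible by our assumption. Let $\phi(x)=20(0.96-\ip px)$. Then $\phi\ge0$ on $O$ and $\phi\ge1$ on $\BB\setminus C_p$.

The stage is divided into blocks, each ending with the first step in which a call is made, or with the stage. There are at most $N$ blocks, and we append empty ones to have exactly $N$. Throughout block $j$, which has $T_j$ steps, the adversary presents $h=(u_j+20p)/21$, with $u_j$ chosen as follows. Set
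\[
S_j=\sum_{i\le j}u_i,\qquad D_j=\sum_{i\le j}T_iu_i,\qquad U_j=\operatorname{span}\big(\{p\}\cup\{S_i:i<j,\ s\mid i\}\big).
\]
Draw $u_j$ uniformly from the unit vectors orthogonal to $U_j$, $S_{j-1}$ and $D_{j-1}$. These span a space of dimension at least $n-N/s-3\ge n/2$. Orthogonality gives
\begin{equation}\label{eq:orth}
\|S_N\|^2=N,\qquad\ip{S_N}{D_N}=\sum_jT_j,\qquad\dist(S_j,U_j)^2\le s .
\end{equation}
For the last relation, note that $\|S_j-S_i\|^2=j-i$ when $i$ is the largest multiple of $s$ below $j$.

\smallskip\noindent\emph{The oracle.} Let $x$ be a new query in block $j$. If $x\notin O$, separate it from $O$. If $x\in O$ and
\begin{equation}\label{eq:acc}
\dist(x,U_j)\le\epsilon+\phi(x),
\end{equation}
confirm it. Otherwise, let $a$ be the normalized projection of $x$ onto $U_j^\perp$. Intersect $O$ with the halfspace $\{x':\ip a{x'}\le\epsilon+\phi(x')\}$, which excludes $x$, and return its normal.

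This cut removes no point of $\BB\setminus C_p$. Confirmed points in $C_p$ were confirmed in this stage, and they still satisfy \eqref{eq:acc} because $U_j$ increases with $j$. So the cut keeps them too, and $I\subset O$ is preserved.

\smallskip\noindent\emph{Fixing the directions.} Consider the following properties of the first $N$ calls of the stage.
\begin{itemize}
\item[(i)] If $x$ was queried before block $j$, then $\ip{u_j}x\le\epsilon\dist(x,U_j)$.
\item[(ii)] If a call in block $j$ created a cut with vector $a$, then $\sum_{i>j}\ip a{u_i}\le\epsilon\sqrt N$.
\end{itemize}
Apply \eqref{eq:subg} conditionally on the past, and then Markov's inequality. Each of these at most $N^2+N$ inequalities fails with probability at most $e^{-n\epsilon^2/4}\le n^{-6}$. Hence some outcome satisfies them all, and we fix it before going on to the next stage.

\smallskip\noindent\emph{Every stage costs $N$ calls.} Suppose a stage completes its $T$ steps, by step $k$, with fewer than $N$ calls. Let
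\[
\bar x=0.96\,p+\frac{S_N}{4\sqrt N}.
\]
Then $\bar x\in C_p$ and $\phi(\bar x)=0$. So $\bar x$ belongs to the initial $O$ and survives the cuts of earlier stages, which affect only other caps. For a cut made in block $j$ of this stage, \eqref{eq:orth} and (ii) give
\[
\ip a{\bar x}\le\frac{\sqrt s+\epsilon\sqrt N}{4\sqrt N}\le\epsilon .
\]
Thus $\bar x\in O$, and $Q=\conv(I\cup\{\bar x\})$ is consistent with the whole run.

In block $j$, the affine function $\psi_j(x)=\ip{u_j}x-\phi(x)$ is nonpositive on $\BB\setminus C_p$. By \eqref{eq:acc}, it is at most $\epsilon$ at the confirmed points of $C_p$. By (i), it is at most $\epsilon(\epsilon+\phi(x))-\phi(x)\le\epsilon^2$ at those confirmed before block $j$. Hence $\psi_j(x_i)\le\epsilon$ at every step of the block, and $\psi_j(x_i)\le\epsilon^2$ at steps without a call. Summing over the stage and using \eqref{eq:orth},
\[
21\sum\ip{h_i}{\bar x-x_i}\ge\ip{D_N}{\bar x}-T\epsilon^2-N\epsilon=\frac T{4\sqrt N}-T\epsilon^2-N\epsilon\ge2T\epsilon^2 .
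\]
The last step uses $1/(4\sqrt N)\ge4\epsilon^2$ and $N\le T\epsilon$. The stage therefore contributes at least $2T\ln n/n$ to the regret against $\bar x$. Earlier stages have at most $2T/n$ steps, each contributing at least $-2$. The last step $i$ of the stage lies in $[T,2T]$, and $\mathcal R_i\ge(2\ln n-4)T/n>2i/n$. This contradicts the player's guarantee.

Finally, the first $\lfloor\log_nk\rfloor-3\ge\ln k/(5\ln n)$ stages fit into $k$ steps. Each costs at least $N$ calls, contrary to our assumption.
\end{proof}

An \emph{inner solver} is any deterministic replacement for the framework in Step~1 that returns points $x_i\in\dom f$. It may know $X$ and $V$, but otherwise learns about the problem only from the oracle of $f$ and the functions $q_1,\dots,q_i$.

\begin{theorem}\label{th:low}
Let $n\ge n_0$, $k\ge n^4$ and $\beta=\theta=1$. Consider the instances satisfying (A1) in which $f$ is the indicator function of some $Q\in\mathcal Q_n$, with $X=\BB$ and $V=1$. Suppose an inner solver ensures $E_i\le i/n$ for $n^3\le i\le k$ on all of them, for all $H$ and all initial points. Then, in one such run, with $\gamma^*=0$, $A$ the identity and $d_0=\OO(k^4)$, its number of calls in $k$ iterations is at least \eqref{eq:low}.
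\end{theorem}
\begin{proof}
We show that any $h_1,\dots,h_k\in\BB$ can be produced by an ADMM run. Put $h_{k+1}=0$, $\xi_0=h_1$, $\xi_i=(\xi_{i-1}+h_{i+1})/2$ for $1\le i\le k$, and $\xi_{k+1}=0$. All $\xi_i$ lie in $\BB$. Let $t_0=0$ and $t_i=t_{i-1}+4(k+1-i)$. Choose affine functions $\ell_1,\dots,\ell_{k+1}$ on $\R$ such that $\ell_i$ has slope $-4(k+1-i)$ and $\ell_i(t_i+2)=\ell_{i+1}(t_i+2)$ for $i\le k$. Then $\ell_i(t_i)\ge\ell_j(t_i)+8$ whenever $i\le k$ and $j\ne i$.

For $y=(y',t)\in\R^n\times\R$, set
\[
g(y)=\max_{1\le i\le k+1}\{\ell_i(t)-\ip{\xi_i}{y'}\},\qquad Ax=x,\quad By=-y',\quad b=0,\quad Hy=(0,t).
\]
Start at $y_0=0$ and $\gamma_0=\xi_0$. The point $y^*=(0,t_k+2)$ minimizes $g$, so $(0,y^*,0)$ is a saddle point and $d_0=\OO(k^4)$.

By induction, $y_i=(x_i+\xi_i-\xi_{i-1},t_i)$ and $\gamma_i=\xi_i$. Indeed, this point solves \eqref{eq:ystep} with $g$ replaced by its $i$th piece. That piece is active there, because $\|y_i'\|\le3$. With $x_0=0$, it follows that
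\[
q_i(x,s)=s+\tfrac12\|x-x_{i-1}-h_i\|^2 .
\]
The solver therefore defines a player, and
\[
E_i=\max_{x\in Q}\sum_{l\le i}\ip{x_l-x_{l-1}-h_l}{x_l-x}\ge\mathcal R_i-\tfrac12 .
\]
Hence $\mathcal R_i\le2i/n$ for $n^3\le i\le k$, and Lemma~\ref{lem:low} applies.
\end{proof}

\begin{remark}
(i) Criterion \eqref{eq:test} with $1\le\eta\le n^2$ implies the hypothesis on $E_i$, and Theorem~\ref{th:main} gives $\OO(n^2\ln k)$ calls on the instances just constructed. For large $n$ and $n^4\le k\le2^n$, the two bounds thus differ by a factor $\OO(\ln^3n)$.

(ii) The lower bound concerns answering the subproblems in order. It is not a lower bound for solving \eqref{eq:prob} by arbitrary means.

(iii) The same two bounds hold for online linear optimization over $Q\in\mathcal Q_n$, where $x_i$ is chosen before $h_i$ is seen. Take $x_1=0$, $P_0=\BB$ and $\eta=1$, and let $x_{i+1}$ be the framework's answer to $-\ip{h_i}x+\sqrt i\,\|x-x_i\|^2/2$. As in \cite{Zink}, inequality \eqref{eq:cum} gives, for $x\in Q$,
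\[
\sum_{i\le k}\ip{h_i}{x-x_i}\le1+\sum_{i\le k}\Big[\frac{\sqrt i}2\big(\|x-x_i\|^2-\|x-x_{i+1}\|^2\big)+\frac1{2\sqrt i}\Big]\le4\sqrt k .
\]
So regret $4\sqrt k$ at all times is attained with $\OO(n^2\log k)$ separation calls in total. For $n\ge n_0$ and $k\ge n^4$, Lemma~\ref{lem:low} shows that a deterministic learner with this guarantee needs at least \eqref{eq:low} calls.
\end{remark}

\subsection{The Relative Error Criterion}
Apply the method of \cite{AGM} to $\min\{f(x):x-y=0\}$, with $\beta=1$, $H=0$ and zero initial point. Write $\tilde x_k$ for its approximate solutions, with $\tilde x_0=0$, and $x_k$ for its auxiliary sequence. For every admissible $\theta$, one gets $y_k=\tilde x_k$, $\gamma_k=0$ and $\tilde\gamma_k=\tilde x_{k-1}-\tilde x_k$. Choose $\tau\in\,]0,1[$ at least as large as both of its tolerances. Its iterates then satisfy the following conditions with $\varepsilon_k=0$:
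\begin{equation}\label{eq:rel}
\begin{gathered}
\xi_k:=x_{k-1}-x_k+\tilde x_{k-1}-\tilde x_k\in\partial_{\varepsilon_k}f(\tilde x_k),\\
\|\tilde x_k-x_k\|^2+2\varepsilon_k\le\tau\big(\|\tilde x_k-\tilde x_{k-1}\|^2+\|\tilde x_k-x_{k-1}\|^2\big).
\end{gathered}
\end{equation}
We allow any $\varepsilon_k\ge0$, which only weakens the requirement.

\begin{proposition}\label{pr:rel}
There are $c_\tau,\rho_\tau>0$ with the following property. Let $n\ge2$ and $0<\rho\le\rho_\tau$, and consider any deterministic first-order oracle method that ensures \eqref{eq:rel}. There is a polyhedral $f$, with a minimizer in $2\BB$, on which the method makes at least $c_\tau n/\sqrt\rho$ calls before the convex hull of the $\tilde x_k$ contains a point with $f\le\min f+\rho$.
\end{proposition}
\begin{proof}
Let $a=9\rho\le1$ and $r=a/(2\sqrt n)$. Let $J$ be an even integer, fixed below, and put $\delta=a/(8J^2)$. For $j=1,\dots,J$, let $\ell_j$ be the tangent to $a(t-1)^2/2$ at $j/J$. For signs $\sigma_{jl}=\pm1$ and $x=(t,w)\in\R\times\R^{n-1}$, define
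\[
f(t,w)=\max_{j,l}\{\ell_j(t)+\delta\sigma_{jl}w_l/r\}\quad\text{if }\|w\|_\infty\le r,
\]
and $f=+\infty$ otherwise. On $I_j=\{t:|t-j/J|\le1/(4J)\}$, the tangent $\ell_j$ exceeds the others by at least $2\delta$. Hence, on $\dom f$,
\begin{equation}\label{eq:win}
f(t,w)=\ell_j(t)+\delta\max_l\sigma_{jl}w_l/r\qquad(t\in I_j).
\end{equation}
Thus $\min f=-\delta$, attained at $(1,-r\sigma_J)$. For $t\le1/2$, we have $f-\min f\ge\ell_{J/2}(t)\ge a/8>\rho$.

We next bound the steps. Let $e_k=\tilde x_k-x_k$ and $s_k=\tilde x_k-\tilde x_{k-1}$, so that $\xi_k=e_k-e_{k-1}-2s_k$. Superscripts denote the $t$ and $w$ components. Since $f$ is $a$-Lipschitz in $t\in\R$, we have $|\xi_k^t|\le a$. Also $\|s_k^w\|\le a$. So \eqref{eq:rel} gives
\[
\|e_k\|^2+2\varepsilon_k\le\tau\Big[\tfrac12(|e_k^t|+a)^2+\tfrac12|e_{k-1}^t|^2+a^2+(\|e_{k-1}^w\|+a)^2\Big].
\]
Set $Z_k=|e_k^t|^2/2+\|e_k^w\|^2$ and use $\tau(z+a)^2\le\sqrt\tau z^2+a^2/(1-\sqrt\tau)$. This yields
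\[
Z_k+2\varepsilon_k\le\sqrt\tau\,Z_{k-1}+3a^2/(1-\sqrt\tau),\qquad Z_0=0 .
\]
Hence there is $C_\tau\geq1$, depending only on $\tau$, with $\|s_k\|\le C_\tau a$, $\|\xi_k\|\le C_\tau a$ and $\varepsilon_k\le C_\tau a^2$.

Let $J$ be the largest even integer with $J^2\le1/(20C_\tau a)$. For small $\rho$, it has order $1/\sqrt\rho$. The steps are shorter than $1/(2J)$, so the iterates visit each of $I_1,\dots,I_{J/2}$ by the time they pass $t=1/2$. Suppose $\tilde x_k=(t,w)$ with $t\in I_j$. The $\varepsilon_k$-subgradient inequality at $(t,-r\sigma_j)$ gives
\[
f(\tilde x_k)\le\ell_j(t)-\delta+2C_\tau a^2<\ell_j(t).
\]
By \eqref{eq:win}, $\sigma_{jl}w_l<0$ for every $l$.

The oracle fixes the signs as late as possible. Outside the domain it returns a coordinate cut. At a query $(t,w)$ in the domain, it values each piece whose sign is still free at $\ell_j(t)+\delta|w_l|/r$. It returns a piece of largest value, fixing that piece's sign if necessary. This answer is correct for every later choice of the free signs, and each call fixes at most one sign. When $I_j$ is visited, all $n-1$ signs $\sigma_{jl}$ must be fixed, since a free one could be chosen with $\sigma_{jl}w_l\ge0$. Therefore at least $(n-1)J/2$ calls are made.
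\end{proof}

\begin{remark}
After restriction to $|t|\le2$, these problems satisfy (A2) with $\nu=1$. With $\beta=\theta=\eta=1$, $H=0$ and zero initial point, we have $\gamma^*=0$ and $G=\OO(1)$. By Theorems~\ref{th:outer} and \ref{th:main}, our method reaches the same accuracy with $\OO(n^2\log(1/\rho))$ calls.
\end{remark}

\section{Conclusions}
Under (A1) and (A2), a cumulative error criterion lets the ADMM keep its $\OO(1/k)$ ergodic bounds with only $\OO(n^2\log k)$ evaluations of its first objective. For deterministic inner solvers, large $n$ and $n^4\le k\le2^n$, this count is optimal up to a factor $\OO(\log^3n)$. The results concern oracle complexity: the constants are large, and we make no claim about practical speed. The remaining logarithmic gap, short horizons and randomized inner solvers are left open.

\end{document}
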